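# A Short Proof for Linear Programming over Several Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Eppstein's theorem on linear programming in the intersection of $k$ convex polyhedra in $\mathbf{R}^3$. The polyhedra have at most $n$ faces each and are given by outer recursive decompositions, whose levels we take as usual to be bounded. We find the optimum, or detect that the intersection is empty, in expected time $O(k\log k\log n+\log k\log^3 n)$, which implies Eppstein's bound. All of the geometric searching is done by one loop, which calls itself with one polyhedron fewer. The remaining step is Clarkson's reweighting method.

## 1 Introduction

A linear program in three variables can be solved in logarithmic time once its feasible polyhedron has been preprocessed. When constraints come and go, it is natural to preprocess them in groups, and one must then optimize over an intersection of polyhedra without constructing it. Eppstein [9, Theorem 2] showed how to do this for $k$ polyhedra of at most $n$ faces, given their outer recursive decompositions, in expected time
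$$O(k\log k\log n+\sqrt{k}\log k\log^3 n).$$

His proof has a geometric half and a probabilistic half. The geometric half handles three polyhedra in time $O(\log^3 n)$, using three nested searches: one in space, one in the decompositions induced on a plane, and one on a line. The last is the line intersection algorithm of Dobkin and Kirkpatrick [8], derived by dualizing and projecting. It is also used to find which face cuts off the current optimum, by shooting a ray from an interior point. Such searches need care, because one face can have many new neighbors at the next level; see [2] and [12, Chapter 7] for the dual form of this difficulty.

The probabilistic half is a randomized dynamic program with a delicate analysis, which is still in use [4]. It can be replaced by a general method for linear programming, such as Clarkson's [7], applied with each polyhedron as a single convex constraint (compare [1, 6]). This gives the simplest earlier proof we know of. But such methods only call the geometric half as a subroutine, and leave all of it in place.

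Here we replace the geometric half by an induction on the number of polyhedra. It needs no line intersection algorithm, planar sections, duality, ray shooting, or general position assumption.

### 1.1 New Results

Let the polyhedra be convex, with at most $n$ faces each, and given by outer decompositions with bounded levels. We prove the following from the theorems of Helly and Carathéodory.

- For any constant $j$, we can optimize over $j$ polyhedra and $O(1)$ further constraints in time $O(\log^j n)$. This one lemma covers point containment, single-polyhedron queries, and the two- and three-polyhedron algorithms of [9].
- We can optimize over $k$ polyhedra, or detect that they have no common point, in expected time $O(k\log k\log n+\log k\log^3 n)$ and worst case time $O(k^3\log^3 n)$.

Our contribution is the proof of the first item. The bounds in the second could also be obtained by combining [7] with [9].

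The induction grows out of Eppstein's remark that, for two polyhedra, one polygon in each planar subproblem has constant size. We recall the idea of certifying containment by four vertices from Chan's polyhedron intersection algorithm [5]. Section 4 is Clarkson's algorithm, in the form given by Brise and Gärtner [3] and with the sampling argument of Gärtner and Welzl [10]. We prove what we need of all of these.

## 2 Preliminaries

We work in the real RAM, and take every logarithm to be at least 1.

The *outer recursive decomposition* [8, 9, 11] of a polyhedron $P$ is a sequence of *levels*
$$P^0\supseteq P^1\supseteq\dots\supseteq P^L=P,\qquad L=O(\log n),$$
in which $P^0$ has constant size. Level $P^{\ell-1}$ is obtained from $P^\ell$ by dropping the constraints of certain faces, called *new* at level $\ell$. Each new face has at most six sides, and no two new faces share an edge.

A face *cuts off* a point if the point violates its constraint. A vertex $v$ of $P^{\ell-1}$ either is also a vertex of $P^\ell$ or is cut off by a new face $f(v)$. The decomposition links $v$ to its copy or to $f(v)$, respectively.

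The levels are bounded. This is implicit in [9], where every level has an optimum for every objective. Unbounded polyhedra are accommodated in the standard way [13], by including in each level the constraints of a large symbolic box.

We need only one fact about the decomposition.

**Lemma 1.** *Let $f$ be new at level $\ell$, and let $a,b\in P^{\ell-1}$. If $f$ cuts off $a$ but not $b$, then the segment $ab$ meets $f$.*

**Proof:** The segment meets the plane of $f$ at a point of $P^{\ell-1}$. Within that plane, $f$ is defined by the constraints of the faces sharing an edge with it. None of those faces is new, so every point of $P^{\ell-1}$ satisfies their constraints. □

To break ties, we order points by objective value and then lexicographically by coordinates, and write $\prec$ for this order. It is monotone along every segment, and each set $\{y: y\succ x\}$ is convex. For a polytope $Q$ of any dimension, let $\operatorname{opt}(Q)$ be its greatest point. Let $\operatorname{opt}(\emptyset)=\bot$, a symbol lower than all points. The *optimum of a list* of polytopes is that of their intersection. Deleting members of a list cannot lower its optimum.

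Helly's theorem says that if finitely many convex sets in $\mathbf{R}^3$ have no common point, then some four or fewer of them have none. It has the following familiar consequence.

**Lemma 2.** *Every finite list of polytopes has a sublist of at most four with the same optimum. If the optimum is not $\bot$, three suffice.*

**Proof:** For optimum $\bot$ this is Helly's theorem. Otherwise let $x$ be the optimum, and apply the theorem to the polytopes together with $U=\{y:y\succ x\}$. The resulting sets must include $U$, because $x$ lies in all the polytopes. The others, at most three, have optimum $x$. □

## 3 Three Polyhedra

We descend through the levels of just one of the polyhedra. When a new face cuts off the current optimum, the next optimum lies on that face. The face has constant size and lies inside the new level, so it can stand in for its whole polyhedron. What remains is a problem with one polyhedron fewer.

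To notice when the optimum is cut off, we keep a few vertices of the current level whose convex hull contains it. Only the faces cutting off those vertices need be examined. By Carathéodory's theorem, a point in the convex hull of a set in $\mathbf{R}^3$ lies in the hull of at most four of its members, so four vertices are enough.

**Lemma 3.** *Let $j\ge0$ be a constant. Given the outer decompositions of $P_1,\dots,P_j$, and a polytope $K$ of any dimension described by $O(1)$ linear inequalities, we can compute $\operatorname{opt}(K\cap P_1\cap\dots\cap P_j)$ in time $O(\log^j n)$.*

**Proof:** We use induction on $j$. For $j=0$ the problem has constant size. Otherwise write $P=P_j$ and $C=K\cap P_1\cap\dots\cap P_{j-1}$. We run the following loop, returning $\bot$ at once if $x$ ever becomes $\bot$.

> $x\leftarrow\operatorname{opt}(C\cap P^0)$; $\ S\leftarrow$ the vertices of $P^0$
>
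> **for** $\ell=1,\dots,L$ **do**
>
> 1. Form $S'$ from $S$ by replacing each vertex $v\notin P^\ell$ by the vertices of $f(v)$.
> 2. If one of these faces $f$ cuts off $x$, set $x\leftarrow\operatorname{opt}(C\cap f)$.
> 3. Let $S$ be at most four points of $S'$ whose convex hull contains $x$.
>
> **return** $x$

The optima are computed recursively, with $K\cap P^0$ or $K\cap f$ in place of $K$, and with $j-1$ polyhedra. There are at most $L+1$ such calls, and the rest of each stage takes constant time. The total time is therefore $O(\log^j n)$.

We claim that after stage $\ell$ we have $x=\operatorname{opt}(C\cap P^\ell)$, and that $S$ is a set of vertices of $P^\ell$ with $x\in\operatorname{conv}S$. This holds initially, for $\ell=0$. In stage $\ell$ the set $S'$ consists of vertices of $P^\ell$, so it is enough to show that after step 2 the point $x$ is the correct optimum and lies in $\operatorname{conv}S'$.

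Suppose first that step 2 finds a face $f$ cutting off $x$. Any $y\in C\cap P^\ell$ satisfies $y\preceq x$. By lemma 1 the segment $xy$ meets $f$ at a point $z$. Then $z\in C$ by convexity, and $z\succeq y$ by monotonicity. Since also $f\subseteq P^\ell$, we get $\operatorname{opt}(C\cap P^\ell)=\operatorname{opt}(C\cap f)$. Unless this is $\bot$, it lies in $f\subseteq\operatorname{conv}S'$.

Suppose instead that none of the faces cuts off $x$. If $x\notin\operatorname{conv}S'$, some affine function $\varphi$ is zero at $x$ and negative on $\operatorname{conv}S'$. For every $v\in S$, the segment $xv$ meets $\operatorname{conv}S'$: at $v$ itself if $v\in P^\ell$, and in $f(v)$ by lemma 1 otherwise. Hence $\varphi$ is negative on all of $S$, contradicting $x\in\operatorname{conv}S$. So $x\in\operatorname{conv}S'\subseteq P^\ell$, and $x$ is still optimal. □

**Corollary 1.** *Given outer decompositions, we can test whether a point lies in a polyhedron in time $O(\log n)$, and compute the optimum of a list of $m$ polyhedra in time $O(m^3\log^3 n)$.*

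**Proof:** For the test, use lemma 3 with $j=1$ and with $K$ the point.

For the list, use lemma 3 on every nonempty sublist of at most three polyhedra, with $K$ the coarsest level of one of them. Let $x$ be the lowest result. By lemma 2, if the list has a common point then $x$ is its optimum. So we return $x$ if it is a point lying in all $m$ polyhedra, and $\bot$ otherwise. □

## 4 Several Polyhedra

For $k$ polyhedra we apply corollary 1 only to random samples of constant size. Each polyhedron has a weight, initially 1, and we repeat the following *round*.

> 1. Draw 39 polyhedra independently, with probabilities proportional to their weights.
> 2. Compute the optimum $x$ of this sample.
> 3. If $x=\bot$, or $x$ lies in all $k$ polyhedra, return $x$.
> 4. Double the weight of each polyhedron that does not contain $x$.

The intersection of the sample contains the intersection of all the polyhedra, so any value returned is correct.

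**Lemma 4.** *The expected number of rounds is $O(\log k)$.*

**Proof:** Let $W_t$ be the total weight after $t$ rounds, the weights staying fixed once the algorithm halts.

By lemma 2, some list $B$ of at most four polyhedra has the same optimum $x^*$ as all $k$. In a round that reaches step 4 we have $x\succ x^*$, so $x$ lies outside some member of $B$, whose weight doubles. Thus if the algorithm has not halted after $t$ rounds, $W_t\ge 2^{t/4}$.

Now fix the weights at the start of a round, and imagine a fortieth independent draw. The expected fraction by which the total weight grows is the probability that $x\ne\bot$ and this draw does not contain $x$. In that event, deleting the last of the forty draws changes their optimum. By lemma 2, at most four of the forty positions have this property, so by symmetry the probability is at most $1/10$. Therefore $\mathrm{E}[W_t]\le 1.1^t\,k$.

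By Markov's inequality, the probability of not halting within $t$ rounds is at most $k\,(1.1/2^{1/4})^t\le k\cdot0.93^t$. The expected number of rounds is then at most $\sum_{t\ge0}\min(1,\,k\cdot0.93^t)=O(\log k)$. □

**Theorem 1.** *Given the outer decompositions, with bounded levels, of $k$ convex polyhedra in $\mathbf{R}^3$ with at most $n$ faces each, we can maximize a linear function over their intersection, or report that the intersection is empty, in expected time $O(k\log k\log n+\log k\log^3 n)$ and worst case time $O(k^3\log^3 n)$. The answer is always correct, and the expectation is over the algorithm's random choices only.*

**Proof:** A round takes time $O(k)$ for drawing the sample and updating the weights. By corollary 1, it takes time $O(\log^3 n)$ for step 2 and $O(k\log n)$ for the containment tests. Lemma 4 gives the expected bound.

To obtain the worst case bound as well, alternate the steps of this algorithm with those of corollary 1 applied to all $k$ polyhedra, and stop when either finishes. □

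Since $\log k\le\sqrt{k}\log k$, this contains Theorem 2 of [9].

## 5 Conclusions

We have proved Eppstein's theorem with one loop over the levels of a decomposition and one loop over random samples. The first loop replaces his separate searches in one, two and three dimensions, and also serves as the containment test. His dynamic data structures for linear objectives use the theorem as a black box, so theorem 1 can be substituted in them directly.

Our proof does not improve the $O(\log^3 n)$ time for three polyhedra. With a modified hierarchy, two polyhedra can be tested for intersection in time $O(\log n)$ [2], and it would be interesting to know whether that bound extends to optimization over three.
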